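# Exponential Accuracy for Convex Q-learning with a Soft-min Objective: Analytic Systems with Nonsmooth Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for linear programming approaches to reinforcement learning are usually governed by how well the basis approximates the optimal Q-function. This function may have kinks even for an analytic system, and for a polynomial basis the bounds are then algebraic at best. This paper shows that a variant of convex Q-learning escapes this limit. The setting is deterministic total-cost regulation with unconstrained inputs, analytic dynamics and cost, a quadratic lower bound on the cost, a finite value function, and a stabilizable linearization. There are three contributions.

(i) If the state is sampled slowly enough, the Bellman *inequalities* have a smooth solution whose greedy policy is exactly optimal. Under a twist condition, it is enough to sample at the controllability index.

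(ii) At such a sampling rate, consider a region that optimal transitions map into its interior, and data that are dense there at a scale polynomial in $1/r$. One model-free convex program, with a soft-min objective and polynomials of degree $r$, then returns a stabilizing policy within a factor $1+Ce^{-\alpha r}$ of optimal. This holds from every initial state in the region, including the kinks.

(iii) In one example covered by the theory, every polynomial is at distance at least $\alpha r^{-2}$ from the Q-function. In another, the exponential rate is lost when sampling is too fast.

## 1 Introduction

Convex Q-learning [2, 3] descends from Manne's linear program [4]. It imposes one Bellman inequality for each observed transition, and optimizes over the resulting convex set. Lu, Mehta, Meyn and Neu [1] proved that this set is eventually bounded when the covariance of the basis has full rank. They asked whether performance bounds are possible in non-ideal settings, and whether the theory extends to training policies that depend on the parameter. Boundedness has since been studied further [5, 6, 7], and the recent paper [7] still lists performance bounds as future work.

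The usual route to such bounds passes through the best approximation of the value function or Q-function [8, 9, 10]. For nonlinear systems this is costly: where two optimal trajectories tie, the value function typically has a kink, and polynomials approximate kinks slowly.

The Bellman inequalities, however, have many more solutions than the Bellman equation. A policy depends on the Q-function only near optimal state-input pairs, and there the Q-function turns out to be smooth. Lowering it elsewhere gives a smooth function that satisfies all of the inequalities. The kinks of the value function reappear, exactly, on minimizing over the input.

Two obstacles remain. The algorithm does not know which pairs are nearly optimal. Also, constraints are imposed only at the data, so a maximizer can exploit the gaps between samples. A soft-min objective removes both obstacles.

The model and value function are

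$$x(k+1)=F(x(k),u(k)),\qquad J^\star(x)=\inf\sum_{k=0}^\infty c(x(k),u(k)),\quad x(0)=x, \tag{1}$$

with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. Two cases are treated together: *smooth* means $C^\infty$ throughout, or real analytic throughout.

**(A1)** $F$ and $c$ are smooth and vanish at the origin, and $c(x,u)\ge\kappa(|x|^2+|u|^2)$ for some $\kappa>0$. The pair $(F_x(0),F_u(0))$ is stabilizable, and $J^\star$ is finite everywhere.

The state is observed every $\tau$ steps, and a *decision* is a block of inputs $v\in\mathbb R^{\tau m}$. Write $z=(x,v)\in\mathbb R^D$, with $D=n+\tau m$. Let $F_\tau(z)$ be the state after $\tau$ steps and $c_\tau(z)$ the cost accumulated. Then

$$Q^\star(z)=c_\tau(z)+J^\star(F_\tau(z)),\qquad J^\star(x)=\min_vQ^\star(x,v). \tag{2}$$

The contributions, all subject to (A1), are organized as follows.

**(i)** Theorem 2.1 shows that $Q^\star$ is smooth near every optimal pair, either for large $\tau$, or under controllability in $\tau$ steps and a twist condition.

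**(ii)** Theorem 2.2 is the main result. Given this regularity, an invariant region and sufficiently dense data, every solution of one convex program gives a stabilizing, nearly optimal policy. In the analytic case, relative accuracy $\varepsilon$ requires a number of parameters and transitions polynomial in $\log(1/\varepsilon)$. In the $C^\infty$ case the error decays faster than any power of the degree. The training policy may depend on the parameter.

**(iii)** In the analytic case, Theorem 2.5 reduces the number of observed transitions to $O(d\log^Dd)$ for $d$ parameters, by interpolating the data first.

**(iv)** Section 3 proves the two lower bounds.

The setting differs from [1], where the input set is finite and the objective is linear. Nothing is claimed here for that algorithm. Constants depend on the system, and the exponents grow with $D$.

**Literature.** Published rates for polynomial subsolutions in general nonlinear control problems are logarithmic or algebraic [11, 12]. These results are model-based and bound the value rather than a policy. Jones and Peet [13] bound closed-loop cost by a Sobolev-norm error. Kunisch and Vásquez-Varas study feedback approximation for nonsmooth value functions [14], and approximate semiconcave functions through minima of smooth ones [15]. I know of no earlier exponential closed-loop bound for a sampled convex program that holds across kinks.

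Several ingredients are borrowed. Smoothness of the value function along optimal trajectories is classical in continuous time [16, 17], as is the implicit function argument near an equilibrium [18]; Theorem 2.1 adapts these ideas. Bernard [19] used the related fact that a short optimization step improves the regularity of subsolutions. The soft-min is the value function of logistic Q-learning [20], although here it enters only the objective. The last step of the main proof is the relaxed dynamic programming inequality of [21].

## 2 Convex Q-learning

Let $\mathsf X\subset\mathbb R^n$ be a finite union of compact boxes, and $\mathsf U\subset\mathbb R^{\tau m}$ a compact box. All boxes have non-empty interior. Put $\mathsf Z=\mathsf X\times\mathsf U$, and denote the optimal pairs by

$$\mathsf Z^\star=\{(x,v):x\in\mathsf X,\ Q^\star(x,v)=J^\star(x)\}.$$

**(A2)** $0\in\operatorname{int}\mathsf X$, $\ \mathsf Z^\star\subset\mathsf X\times\operatorname{int}\mathsf U$, and $F_\tau(\mathsf Z^\star)\subset\operatorname{int}\mathsf X$.

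**(A3)** $Q^\star$ is smooth on an open set containing $\mathsf Z^\star$.

Assumption (A3) allows $J^\star$ to have kinks, and the optimal policy to be discontinuous.

The function class $\mathcal P_r$ consists of polynomials of degree at most $r$ in each variable, whose value and gradient vanish at the origin. Its dimension is $d=(r+1)^D-D-1$. For $Q\in\mathcal P_r$, define the minimum and the soft minimum

$$\underline Q(x)=\min_{v\in\mathsf U}Q(x,v),\qquad S_Q(x)=-\frac1r\log\int_{\mathsf U}e^{-rQ(x,v)}\,dv .$$

The data are triples $(z_k,c_k,y_k)$, $1\le k\le N$, with $|c_k-c_\tau(z_k)|\le\eta$ and $|y_k-F_\tau(z_k)|\le\eta$. Exact observations have $\eta=0$.

**Convex Q-learning with soft-min objective.** Given the data and a tolerance $\mathrm{Tol}\ge0$, solve

$$\begin{aligned}\max_{Q\in\mathcal P_r}\quad&\int_{\mathsf X}S_Q(x)\,dx\\ \text{s.t.}\quad&Q(z_k)\le c_k+\underline Q(y_k)+\mathrm{Tol}\quad\text{whenever }z_k\in\mathsf Z,\ y_k\in\mathsf X,\\&|Q|\le r\ \text{ on }\mathsf Z.\end{aligned}\tag{3}$$

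This is a convex program, since $S_Q$ and $\underline Q$ are concave in $Q$. With $\mathrm{Tol}=0$, the data constraints have the same form as in [1]. The last constraint serves as a regularizer.

Below, $C$ and $\alpha$ are positive constants that may change from line to line. They depend on the system, $\tau$ and $\mathsf Z$, but not on $r$ or the data.

### 2.1 Sampling and regularity

Let $H(x,u,p)=c(x,u)+p^\top F(x,u)$, and consider two conditions.

**(C)** Along each optimal trajectory starting in $\mathsf X$, the Jacobian $\partial F_\tau/\partial v$ of the first block has rank $n$.

**(T)** For each $x$, the map $(u,p)\mapsto(H_x,H_u)$ is injective, with nonsingular Jacobian.

**Theorem 2.1.** *Under (A1), optimal trajectories exist, and $J^\star$ is locally Lipschitz and is smooth near the origin. Moreover:*

*(i) If $0\in\operatorname{int}\mathsf X$, then (A2) and (A3) hold for all sufficiently large $\tau$, with $\mathsf U$ large enough.*

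*(ii) Assumption (A3) holds for any $\tau$ for which (C) and (T) hold.*

The proof is in the Appendix. The twist condition (T) holds if $F=f(x)+Bu$ with $f'$ everywhere invertible, and $c=q(x)+\rho(u)$ with $\rho''>0$. The functions $f$ and $q$ may be far from linear or convex. For example, take the discrete mechanical system

$$a(k+1)=2a(k)-a(k-1)+\gamma(a(k))+u(k)$$

with such a cost and any smooth force $\gamma$. It satisfies (T), and (C) with $\tau=2$.

Since $Q^\star$ is continuous, is smooth near the origin, and attains its minimum value $0$ there, there is a constant $K>1$ such that

$$\kappa|z|^2\le c_\tau(z)\le Q^\star(z)\le Kc_\tau(z),\qquad z\in\mathsf Z. \tag{4}$$

### 2.2 Exploration and performance

The data are called *$h$-dense* in a set if every cube of side $h$ in that set contains some $z_k$. A policy $\phi$ is *$Q$-greedy* if $\phi(x)\in\arg\min_{v\in\mathsf U}Q(x,v)$. Its total cost is denoted $J^\phi$.

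**Theorem 2.2.** *Suppose that (A1)–(A3) hold. There are constants $r_0,C_0$ for which the following is true. Let $r\ge r_0$, let the data be $h$-dense in $\mathsf Z$ with $h=r^{-3D-7}$, and let $C_0\eta\le\mathrm{Tol}\le r^{-9D}$.*

*Then (3) has a solution. For every solution $Q$, each $Q$-greedy policy $\phi$ keeps the sampled state in $\mathsf X$ and drives it to the origin exponentially fast. For all $x\in\mathsf X$,*

$$|\underline Q(x)-J^\star(x)|\le\varepsilon J^\star(x),\qquad J^\phi(x)\le(1+\varepsilon)J^\star(x), \tag{5}$$

*where $\varepsilon=\varepsilon_r+C\,\mathrm{Tol}/h$. In the analytic case $\varepsilon_r\le Ce^{-\alpha r}$. In the $C^\infty$ case $\varepsilon_r=O(r^{-s})$ for every $s$.*

With exact data one may take $\mathrm{Tol}=0$. No analyticity radius or Lipschitz constant then enters the algorithm.

The theorem is deterministic, and additional transitions cannot invalidate it. Suppose that $N$ of the observed pairs have conditional density at least $\nu$ on $\mathsf Z$, given the past. A union bound over a grid of mesh $h/2$ shows that $h$-density fails with probability at most $Ch^{-D}e^{-\nu N(h/2)^D}$. This covers epsilon-greedy training with uniformly random restarts, however the parameter is updated between observations.

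Two lemmas prepare for the proof, and are proved in the Appendix. Let $A(z)=Q^\star(z)-J^\star(x)$. By continuity, there is $g>0$ such that the compact set

$$\mathsf R=\{z\in\mathsf Z:A(z)\le2g\}$$

lies in the open set of (A3) and satisfies $F_\tau(\mathsf R)\subset\operatorname{int}\mathsf X$. Let $L$ be a Lipschitz constant for $J^\star$ on a ball containing $\mathsf X$ and $F_\tau(\mathsf Z)$.

**Lemma 2.3.** *For large $r$ there are a $C^\infty$ function $\widetilde Q$ and a polynomial $Q^\circ\in\mathcal P_r$ such that:*

*(a) $\widetilde Q=Q^\star$ on $\mathsf R$, and $J^\star+g\le\widetilde Q\le Q^\star$ on $\mathsf Z\setminus\mathsf R$. On a fixed box containing $\mathsf Z$, $\widetilde Q$ is Lipschitz uniformly in $r$.*

*(b) $|Q^\circ-\widetilde Q|\le e_r\widetilde Q$ on $\mathsf Z$, where $e_r$ decays as stated for $\varepsilon_r$.*

*(c) $Q^\circ(z)\le c_\tau(z)+\underline Q^\circ(y)+L|y-F_\tau(z)|$ for all $z\in\mathsf Z$ and $y\in\mathsf X$.*

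By (a), $\widetilde Q$ satisfies the Bellman inequalities, has minimum $J^\star$, and has exactly the optimal decisions as its minimizers.

The gradient of the objective at $Q^\circ$ is the Gibbs weight

$$w(z)=\exp\big(-r[Q^\circ(z)-S_{Q^\circ}(x)]\big),\qquad\int_{\mathsf U}w(x,v)\,dv=1 .$$

Call a cube of side $1/r$ contained in $\mathsf Z$ a *cell*. For large $r$, each point of $\mathsf Z$ lies in a cell contained in one of the boxes forming $\mathsf Z$.

**Lemma 2.4.** *Let $r$ be large, $\Delta\in\mathcal P_r$, and $b=\max_{\mathsf Z}|\Delta|w$. Then:*

*(a) $w\ge\alpha$ on $\mathsf Z^\star$, and $w\le Cr^De^{-gr}$ on $\mathsf Z\setminus\mathsf R$. On each cell, $S_{Q^\circ}$ varies by at most $C/r$, and $\max w\le C\min w$.*

*(b) $|\Delta(z)-\Delta(z')|\,w(z)\le Cr^3b\,|z-z'|$ for $z,z'$ in a common cell.*

*(c) $b\le Cr^{3D}\int_{\mathsf Z}|\Delta|w$.*

*(d) $|\Delta(z)|\le Cr^6b\,|z|^2\,(1+1/w(z))$ on $\mathsf Z$.*

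**Proof of Theorem 2.2.** Take $C_0=1+L$. By Lemma 2.3(c), $Q^\circ$ is feasible for large $r$. The feasible set is compact, so a solution $Q$ exists. Put

$$\Delta=Q-Q^\circ,\qquad b=\max_{\mathsf Z}|\Delta|w,\qquad\sigma=e_r+\mathrm{Tol}+e^{-gr/2}.$$

Note that $\eta\le\mathrm{Tol}\le h$, since $D\ge2$. Each $z\in\mathsf Z$ has a *neighbor*: a data point $z_k$ in a common cell, with $|z-z_k|\le\sqrt D\,h$.

*Step 1: the constraints bound $\Delta$ from above.* Suppose $z_k\in\mathsf R$. Then $F_\tau(z_k)$ lies in a fixed compact subset of $\operatorname{int}\mathsf X$. Hence $y_k\in\mathsf X$, and the $k$th constraint is imposed. Choose $z_k^+\in\mathsf Z^\star$ with state $y_k$. Feasibility of $Q$, and Lemma 2.3 together with (2), give

$$Q(z_k)\le c_k+Q(z_k^+)+\mathrm{Tol},\qquad Q^\circ(z_k)\ge c_k+Q^\circ(z_k^+)-C(e_r+\eta).$$

Subtracting,

$$\Delta(z_k)\le\Delta(z_k^+)+C\sigma. \tag{6}$$

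Also, by (2) and (4), $Q^\star(z_k^+)=J^\star(y_k)\le(1-1/K)Q^\star(z_k)+L\eta$.

Now let $z\in\mathsf Z^\star$. Its neighbor $z_k$ belongs to $\mathsf R$, because $A$ is Lipschitz. With $z^+=z_k^+\in\mathsf Z^\star$, Lemma 2.4(a,b) gives

$$\Delta(z)\le\Delta(z^+)+C(r^3hb+\sigma),\qquad Q^\star(z^+)\le(1-1/K)Q^\star(z)+Ch.$$

Iterating $O(\log r)$ times leads to a point $z'\in\mathsf Z^\star$ with $Q^\star(z')\le Ch$. Then $|z'|^2\le Ch$ by (4), and $|\Delta(z')|\le Cr^6hb$ by Lemma 2.4(d). Consequently,

$$\max_{\mathsf Z^\star}\Delta\le C(r^6hb+\sigma\log r). \tag{7}$$

By (6), the same bound holds at every data point in $\mathsf R$.

For an arbitrary $z\in\mathsf Z$ with neighbor $z_k$, we have $\Delta(z)w(z)\le\Delta(z_k)w(z)+Cr^3hb$. If $z_k\in\mathsf R$, use the bound just proved. Otherwise use $|\Delta|\le2r$ and $w(z)\le Cr^De^{-gr}$. Since $\int_{\mathsf Z}w=|\mathsf X|$,

$$\int_{\mathsf Z}\Delta_+w\le C(r^6hb+\sigma\log r). \tag{8}$$

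*Step 2: the objective makes the bound two-sided.* Let $f=we^{-r\Delta}$. By Jensen's inequality,

$$S_Q(x)-S_{Q^\circ}(x)=-\frac1r\log\int_{\mathsf U}f\,dv\le\int_{\mathsf U}\Delta w\,dv. \tag{9}$$

Optimality of $Q$ therefore implies $\int_{\mathsf Z}\Delta w\ge0$, so that $\int|\Delta|w\le2\int\Delta_+w$. Lemma 2.4(c) and (8) now give

$$b\le Cr^{3D+6}h\,b+Cr^{3D}\sigma\log r.$$

The coefficient of $b$ on the right is $C/r$. Hence, for large $r$,

$$b\le Cr^{3D+1}\sigma. \tag{10}$$

In particular $r^{4D+1}b\to0$, uniformly over the admissible data.

*Step 3: greedy decisions are nearly optimal.* The bound (10) says little where $w$ is tiny, so spurious minima of $Q$ must be excluded there.

We have $w-f\le r\Delta w\le rb$. Put $I(x)=\int_{\mathsf U}(f-w)_+\,dv$ and $\beta=|\mathsf U|rb\le\frac12$. Then

$$\int_{\mathsf U}f\,dv\ge1+I(x)-\beta\ge(1-\beta)(1+I(x)).$$

By optimality and the identity in (9), $\int_{\mathsf X}\log\big(\int_{\mathsf U}f\,dv\big)dx\le0$. It follows that

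$$\int_{\mathsf X}\log(1+I(x))\,dx\le Crb. \tag{11}$$

Let $z=(x,\phi(x))$, and let $z^\star\in\mathsf Z^\star$ have the same state. Since $f=\exp(-r[Q-S_{Q^\circ}])$ and $Q(z)\le Q(z^\star)$,

$$f(z)\ge f(z^\star)\ge w(z^\star)-rb\ge\alpha .$$

Markov's inequality and $|Q|\le r$ give $|\nabla Q|\le Cr^3$ on $\mathsf Z$. Thus $f\ge\alpha_1$, for a fixed constant $\alpha_1>0$, on a cube $B$ of side $r^{-4}$ that contains $z$ and lies in a cell.

If $w\le\alpha_1/2$ throughout $B$, then the left side of (11) is at least $\alpha r^{-4D}$. This contradicts $r^{4D+1}b\to0$. So $w>\alpha_1/2$ somewhere in $B$, and Lemma 2.4(a) gives $w(z)\ge\alpha$. The same lemma then shows that $z\in\mathsf R$.

*Step 4: closed-loop performance.* Both $z$ and $z^\star$ lie in $\mathsf R$ and satisfy $w\ge\alpha$. By Lemmas 2.3 and 2.4(d), together with (4) and (10),

$$|Q-Q^\star|\le\delta Q^\star\quad\text{at }z\text{ and }z^\star,\qquad\delta=Cr^{3D+7}\sigma .$$

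Here $\delta\to0$ as $r\to\infty$. Therefore

$$(1-\delta)J^\star(x)\le(1-\delta)Q^\star(z)\le Q(z)=\underline Q(x)\le Q(z^\star)\le(1+\delta)J^\star(x).$$

This gives the first bound in (5). It also gives $A(z)\le2\delta Q^\star(z)\le2\delta Kc_\tau(z)$, which by (2) is the inequality

$$J^\star(F_\tau(z))\le J^\star(x)-(1-2\delta K)\,c_\tau(z). \tag{12}$$

Since $z\in\mathsf R$, the next state is in $\mathsf X$, and (12) can be iterated. Summation yields $J^\phi\le J^\star/(1-2\delta K)$. Finally, $c_\tau(z)\ge J^\star(x)/K$, so $J^\star$ decreases geometrically along the closed loop. Take $\varepsilon=4K\delta$. ∎

### 2.3 Reducing the number of transitions

The density required in Theorem 2.2 can be obtained by interpolation. This gives up the strictly model-free character of (3).

Fix a box $\mathsf Z^+$ with $\mathsf Z$ in its interior, and let $j=\lceil r\log r\rceil$. Fit $c_\tau$, and each coordinate of $F_\tau$, by a polynomial of degree $j$ in each variable. Each fit minimizes the largest error at the observed points in $\mathsf Z^+$, subject to the bound $j$ on its modulus over $\mathsf Z^+$. Evaluate the fits on an $h$-dense grid in $\mathsf Z$, and use the results as data in (3), with $\mathrm{Tol}=e^{-r}$.

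**Theorem 2.5.** *Suppose that (A1)–(A3) hold in the analytic case. There is $a>0$, depending only on $\mathsf Z$ and $\mathsf Z^+$, with the following property. If $r$ is large and the observations are exact and $(a/j)$-dense in $\mathsf Z^+$, then the conclusions of Theorem 2.2 hold with $\varepsilon\le Ce^{-\alpha r}$.*

*In particular, $N=O(d\log^Dd)$ evenly spread transitions suffice, and give $\varepsilon\le C\exp(-\alpha N^{1/D}/\log N)$.*

The proof is in the Appendix.

## 3 Examples

**The approximation barrier.** Consider the scalar system

$$x(k+1)=x(k)+u(k),\qquad c(x,u)=q(x)+u^2,\qquad q(x)=x^2+10\sin^2(\pi x). \tag{13}$$

Denote its value function by $J_1$, and take $\tau=1$, $\mathsf X=[-3,3]$, $\mathsf U=[-4,4]$.

**Proposition 3.1.** *The system (13) satisfies (A1)–(A3) in the analytic case. Nevertheless, each polynomial of degree at most $r$ is at uniform distance at least $\alpha r^{-2}$ from $J_1$ on $[0,3]$. The same lower bound holds for the distance from $\mathcal P_r$ to $Q^\star$ on $\mathsf Z$.*

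**Proof.** Conditions (A1), (C) and (T) are immediate, which gives (A3). We have

$$J_1(x)=q(x)+\min_y\{(x-y)^2+J_1(y)\}.$$

Comparison with $y=0$ shows that any minimizer satisfies $(x-y)^2+q(y)\le x^2$. Hence $y$ lies between $0$ and $x$. It differs from $x$ unless $x=0$, since $J_1(y)\le J_1(x)-q(x)$. This proves (A2).

For $x\in[0,3]$, a minimizer has $q(y)\le9$, so $y\ne\frac12$. At $x=0$ the minimizer is $0$. At $x=3$ every minimizer exceeds $\frac12$: the choice $y=1$ costs at most $6$, while $y<\frac12$ costs more than $6.25$.

The states in $[0,3]$ with a minimizer below $\frac12$ form a closed set, as do those with a minimizer above $\frac12$. By connectedness, some $x^\circ\in(0,3)$ has minimizers $y_1<\frac12<y_2$. Using $y_2$ at $x^\circ+t$ and $y_1$ at $x^\circ-t$ gives

$$J_1(x^\circ+t)+J_1(x^\circ-t)-2J_1(x^\circ)\le-2(y_2-y_1)t+Ct^2.$$

Let $P$ have degree at most $r$, with $|P-J_1|\le e\le1$ on $[0,3]$. Bernstein's inequality gives $|P''|\le Cr^2$ near $x^\circ$. Therefore $4e\ge2(y_2-y_1)t-Cr^2t^2$, and the choice $t=\alpha r^{-2}$ proves the bound. The same argument applies to $Q^\star(x,0)=q(x)+J_1(x)$. ∎

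The policy obtained from (3) is thus exponentially more accurate than any approximation of $Q^\star$ in the same basis.

**Fast sampling.** Numerical difficulties under fast sampling are reported in [1]. The next example shows a separate obstruction, which concerns the function class itself. Interleave two copies of (13): the state is $(a,b)$, and

$$F(a,b,u)=(b,\,a+u),\qquad c(a,b,u)=\tfrac12\big(q(a)+q(b)\big)+u^2. \tag{14}$$

**Proposition 3.2.** *With $\tau=2$, $\mathsf X=[-3,3]^2$ and $\mathsf U=[-4,4]^2$, the system (14) satisfies (A1)–(A3) in the analytic case. With $\tau=1$, take any $\mathsf Z$ containing $\{0\}\times[0,3]\times\{0\}$. If $Q\in\mathcal P_r$ satisfies $|Q|\le r$ on $\mathsf Z$ and both bounds in (5), then $\varepsilon\ge\alpha r^{-10}$.*

**Proof.** The even and odd subsequences are independent copies of (13). Hence $J^\star(a,b)=J_1(a)+J_1(b)-\frac12q(a)$. For $\tau=2$, assumption (A2) follows from the preceding proof, and (C) and (T) hold by inspection.

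For $\tau=1$ we have $J^\star(0,b)=J_1(b)$ and $A(0,b,u)=u^2+J_1(u)\ge u^2$. Assume that $\varepsilon\le1$. The second bound in (5) then forces $|\phi(0,b)|\le C\sqrt\varepsilon$ for $b\in[0,3]$. Markov's inequality in $u$ and the first bound in (5) give

$$|Q(0,b,0)-J_1(b)|\le Cr^3\sqrt\varepsilon,\qquad b\in[0,3].$$

Proposition 3.1 implies $r^3\sqrt\varepsilon\ge\alpha r^{-2}$. ∎

## 4 Conclusion and Future Work

For the systems considered here, the inequality form of the Bellman equation does more than provide convexity. It admits smooth solutions with exactly the optimal policy, and a soft-min objective recovers that policy from data at an exponential rate in the analytic case.

Several questions remain. The exponent $3D+7$ comes from crude use of Markov's inequality: can (3) succeed with nearly $d$ transitions, without interpolation? Finite input sets and active input constraints may violate (A3), and the right rates in those cases are unknown. The dependence of the constants on the horizon and the dimension is also open.

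## A Appendix

### A.1 Proof of Theorem 2.1

**Formulation in $\ell^2$.** For a sequence $\xi_k=(x_k,u_k)$ in $\ell^2$, put

$$\mathcal C(\xi)=\sum_kc(\xi_k),\qquad G(\xi)=\big(x_0,\ x_1-F(\xi_0),\ x_2-F(\xi_1),\dots\big).$$

The finite-cost trajectories from $y$ are the solutions in $\ell^2$ of $G(\xi)=(y,0,0,\dots)$.

The maps $\mathcal C:\ell^2\to\mathbb R$ and $G:\ell^2\to\ell^2$ are smooth. This is because $F$, $c$ and $\nabla c$ vanish at the origin, $\ell^2$ is an algebra under termwise multiplication, and $\xi_k\to0$.

The derivative $G'(\xi)$ is onto for every $\xi$. To see this, let $\Lambda$ stabilize the linearization at the origin. The matrices $F_x(\xi_k)+F_u(\xi_k)\Lambda$ converge to a stable matrix. The linearized recursion with $\delta u_k=\Lambda\,\delta x_k$ therefore maps $\ell^2$ inputs to $\ell^2$ states.

Consequently, each finite-cost trajectory extends to a smooth family of trajectories from nearby initial states. In particular, $J^\star$ is upper semicontinuous.

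**Compactness.** Let $y^i\to y$, and let $\xi^i$ be trajectories from $y^i$ with cost at most $J^\star(y^i)+o(1)$. They are bounded in $\ell^2$, so a subsequence converges termwise to a trajectory $\xi$ from $y$. By Fatou's lemma and upper semicontinuity,

$$\mathcal C(\xi)\le\liminf\mathcal C(\xi^i)\le\limsup\mathcal C(\xi^i)\le J^\star(y).$$

Hence $\xi$ is optimal and the costs converge. The tails of the costs are then uniformly small, so $\xi^i\to\xi$ in $\ell^2$. It follows that optimal trajectories exist, that $J^\star$ is continuous, and that the optimal trajectories from a compact set form a compact subset of $\ell^2$.

An optimal $\xi$ has a unique multiplier $p\in\ell^2$ with $\nabla\mathcal C=G'^*p$, that is,

$$p_k=H_x(\xi_k,p_{k+1}),\qquad0=H_u(\xi_k,p_{k+1}). \tag{15}$$

The multiplier depends continuously on $\xi$. The cost of the smooth family through $\xi$ touches $J^\star$ from above at $y$, with gradient $p_0$. These gradients are locally bounded, so $J^\star$ is locally Lipschitz.

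**A criterion for smoothness.** Let $M$ be the block-diagonal operator whose blocks are the Hessians of $H(\cdot,\cdot,p_{k+1})$ at $\xi_k$. The Jacobian of the optimality system in $(\xi,p)$ is

$$\mathcal J(\xi)=\begin{pmatrix}M&-G'^*\\G'&0\end{pmatrix}.$$

At $\xi=0$ we have $p=0$ and $M\ge2\kappa I$, so $\mathcal J(0)$ is invertible. For any optimal $\xi$, the difference $\mathcal J(\xi)-\mathcal J(0)$ is compact, since it is banded with entries tending to zero. Thus $\mathcal J(\xi)$ is invertible whenever it is injective.

Suppose that the optimal trajectory $\xi$ from $y$ is unique, and that $\mathcal J(\xi)$ is injective. The implicit function theorem gives a smooth, locally unique branch of solutions of the optimality system for initial states near $y$. By compactness, all optimal trajectories from these states lie on the branch. Hence $J^\star$ is smooth near $y$.

The criterion applies to $y=0$.

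**Proof of (i).** By compactness in $\ell^2$, the optimal trajectories from $\mathsf X$ tend to the origin uniformly. For large $\tau$, the set $F_\tau(\mathsf Z^\star)$ therefore lies in $\operatorname{int}\mathsf X$, and in the neighborhood of the origin where $J^\star$ is smooth. Now (A3) follows from (2). Since $\mathsf Z^\star$ is bounded, (A2) holds for $\mathsf U$ large enough.

**Proof of (ii).** Let $\xi$ be optimal from a point of $\mathsf X$. By (2), it is enough to verify the criterion at $y=x_\tau$. Condition (C) states that

$$\lambda_k=F_x(\xi_k)^\top\lambda_{k+1},\quad F_u(\xi_k)^\top\lambda_{k+1}=0\quad(0\le k<\tau)\qquad\Longrightarrow\qquad\lambda_\tau=0. \tag{16}$$

*Uniqueness.* Append any optimal trajectory from $y$ to the first $\tau$ steps of $\xi$. The result $\xi'$ is optimal. The difference of the two multipliers satisfies the hypothesis of (16), so $p'_\tau=p_\tau$. By (T) and (15), the pair $(x_k,p_k)$ determines $(u_k,p_{k+1})$. Induction from $k=\tau$ gives $\xi'=\xi$.

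*Injectivity.* Let $\xi^+$ be the tail of $\xi$ from time $\tau$, and suppose that $\mathcal J(\xi^+)(\zeta,\mu)=0$. Then $\zeta\in\ker G'(\xi^+)$, and $\langle\zeta,M(\xi^+)\zeta\rangle=0$.

Extend $\zeta$ by zeros on $k<\tau$ to obtain $\hat\zeta=(\delta x_k,\delta u_k)_{k\ge0}$. Since $\delta x_\tau=0$, we have $\hat\zeta\in\ker G'(\xi)$ and $\langle\hat\zeta,M\hat\zeta\rangle=0$. Optimality of $\xi$ implies that $M$ is positive semidefinite on this kernel. Hence $M\hat\zeta$ is orthogonal to the kernel, and $M\hat\zeta=G'^*\lambda$ for some $\lambda\in\ell^2$. In components,

$$\begin{aligned}\lambda_k&=H_{xx}\delta x_k+H_{xu}\delta u_k+F_x^\top\lambda_{k+1},\\0&=H_{ux}\delta x_k+H_{uu}\delta u_k+F_u^\top\lambda_{k+1}.\end{aligned}$$

For $k<\tau$ these are the equations in (16), so $\lambda_\tau=0$. If $\delta x_k=0$ and $\lambda_k=0$, then the nonsingularity in (T) gives $\delta u_k=0$ and $\lambda_{k+1}=0$, and hence $\delta x_{k+1}=0$. By induction $\zeta=0$. Finally $\mu=0$, because $G'^*$ is injective. ∎

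### A.2 Theory behind Theorem 2.2

The following classical facts are used [22]. Here $P$ is a univariate polynomial of degree at most $r$, and norms are uniform.

- **Markov:** $\|P'\|\le2r^2\|P\|/\lambda$ on an interval of length $\lambda$.
- **Bernstein:** $|P'|\le Cr\|P\|$ at a fixed distance from the endpoints of a fixed interval.
- **Jackson:** for $r\ge2j$, each $f\in C^j[-1,1]$ is within $(\pi/r)^j\|f^{(j)}\|$ of some such $P$.

Chebyshev interpolation has Lebesgue constant $O(\log r)$. Interpolating in one variable at a time therefore gives, on a fixed box, a polynomial $P$ of degree at most $r$ in each variable with

$$\|f-P\|\le C(\log r)^D(C/r)^j\max_i\|\partial_i^jf\|,\qquad r\ge2j, \tag{17}$$

where $C$ does not depend on $j$.

**Proof of Lemma 2.3.** Let $\mathsf O$ be the open set of (A3). Choose a fixed polynomial $P_0$ with $Q^\star-g\le P_0\le Q^\star$ on $\mathsf Z$. Let $\chi$ be a $C^\infty$ cutoff with values in $[0,1]$, equal to $1$ near $\mathsf R$ and compactly supported in $\mathsf O$. Put

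$$\widetilde Q=P_0+\chi\,(Q^\star-P_0).$$

Then $P_0\le\widetilde Q\le Q^\star$ on $\mathsf Z$, and (a) follows.

In the $C^\infty$ case, apply (17) on a box containing $\mathsf Z$. This gives a polynomial $P_1$ whose error $e=\|\widetilde Q-P_1\|$ is $O(r^{-s})$ for every $s$.

In the analytic case, use Ehrenpreis cutoffs [23, §1.4]. Replace $\chi$ by its $j$-fold convolution $\chi_j$ with the uniform density on a centered cube of side $t_0/j$, where $t_0$ is small and fixed. These cutoffs equal $1$ on a fixed neighborhood of $\mathsf R$, are supported in a fixed compact subset of $\mathsf O$, and are uniformly Lipschitz. So (a) still holds.

Each convolution absorbs one derivative, giving $|\partial_i^l\chi_j|\le(2j/t_0)^l$ for $l\le j$. Leibniz's rule and Cauchy's estimates then give $\|\partial_i^j\widetilde Q\|\le(Cj)^j$. Taking $j=\lfloor r/C_1\rfloor$ in (17), with $C_1$ a large constant, yields $e\le Ce^{-\alpha r}$.

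It remains to obtain a relative error bound. On a fixed cube about the origin, $\widetilde Q=Q^\star$, and the third derivatives of $P_1-\widetilde Q$ are $O(r^6)$ by Markov's inequality. Finite differences with step $e^{1/3}$ bound the first and second derivatives by $Cr^6e^{1/3}$ on a smaller cube.

Subtract from $P_1$ its affine Taylor polynomial at the origin, to obtain $P\in\mathcal P_r$. Since $\widetilde Q$ and its gradient vanish at the origin, $|P-\widetilde Q|\le Cr^6e^{1/3}|z|^2$ on $\mathsf Z$. By (a) and (4), $\widetilde Q\ge\alpha|z|^2$ on $\mathsf Z$. Hence

$$|P-\widetilde Q|\le\epsilon\widetilde Q,\qquad\epsilon=Cr^6e^{1/3}.$$

For $z\in\mathsf Z$ and $y\in\mathsf X$, it follows from (a), (2) and (4) that

$$\begin{aligned}P(z)-\underline P(y)&\le(1+\epsilon)Q^\star(z)-(1-\epsilon)J^\star(y)\\&\le(1-\epsilon)c_\tau(z)+2\epsilon Q^\star(z)+L|y-F_\tau(z)|\\&\le(1+2K\epsilon)c_\tau(z)+L|y-F_\tau(z)|.\end{aligned}$$

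Thus $Q^\circ=P/(1+2K\epsilon)$ satisfies (b) and (c), with $e_r=C\epsilon$. ∎

**Proof of Lemma 2.4.** For large $r$ we have $|Q^\circ-\widetilde Q|\le1/r$ on $\mathsf Z$. The function $\widetilde A=\widetilde Q-J^\star$ is non-negative, is uniformly Lipschitz in $v$, and vanishes on $\mathsf Z^\star$. Therefore

$$\alpha r^{-D}\le\int_{\mathsf U}e^{-r\widetilde A}\,dv\le|\mathsf U|,\qquad\text{and so}\qquad\alpha e^{-r\widetilde A}\le w\le Cr^De^{-r\widetilde A}.$$

This gives the first two bounds in (a). Since $\widetilde Q$ is uniformly Lipschitz, $Q^\circ$ changes by $O(1/r)$ between any two points of $\mathsf Z$ at distance $O(1/r)$. The same is then true of $S_{Q^\circ}$, which completes (a).

On a cell containing $z$, part (a) gives $|\Delta|\le Cb/w(z)$. Markov's inequality bounds the first and second derivatives of $\Delta$ on the cell by $Cr^3b/w(z)$ and $Cr^6b/w(z)$. The first bound proves (b).

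Let $z$ attain the maximum defining $b$. By (a) and (b), $|\Delta|w\ge\alpha b$ on a cube of side $\alpha r^{-3}$ containing $z$. This proves (c).

For (d), note that $w\ge\alpha$ on the cell centered at the origin. Taylor's formula gives $|\Delta(z)|\le Cr^6b|z|^2$ on that cell. Outside it, $|z|\ge1/(2r)$ and $|\Delta(z)|\le b/w(z)$. ∎

### A.3 Proof of Theorem 2.5

Let $f$ be $c_\tau$ or a coordinate of $F_\tau$, and let $\hat f$ be its fit. By (17) and Cauchy's estimates, there is a polynomial $P$ of degree $j$ in each variable with $|P-f|\le Ce^{-\alpha j}$ on $\mathsf Z^+$. It is admissible in the fitting problem for large $j$. Hence $E=\hat f-P$ satisfies $|E|\le Ce^{-\alpha j}$ at the observed points, and $|E|\le2j$ on $\mathsf Z^+$.

Fix $z^0\in\mathsf Z$. Let $\varrho$ be the diameter of $\mathsf Z^+$, and $t$ the distance from $\mathsf Z$ to its boundary. The polynomial

$$W(z)=E(z)\big(1-|z-z^0|^2/\varrho^2\big)^j$$

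has degree at most $3j$ in each variable, and $W(z^0)=E(z^0)$. Let $|W|$ attain its maximum $m_W$ over $\mathsf Z^+$ at $z^1$. There are two cases.

If $|z^1-z^0|\ge t/2$, then $m_W\le2je^{-\alpha j}$.

Otherwise $z^1$ is at distance at least $t/2$ from the boundary, and Bernstein's inequality gives $|\nabla W|\le Cj\,m_W$ nearby. The constant depends only on $\mathsf Z$ and $\mathsf Z^+$. For $a$ small enough, some observed point thus has $|W|\ge m_W/2$, and so $m_W\le Ce^{-\alpha j}$.

In both cases $|\hat f(z^0)-f(z^0)|\le Cje^{-\alpha j}$. Since $j\ge r\log r$, the interpolated data satisfy $C_0\eta\le e^{-r}\le r^{-9D}$ for large $r$, and Theorem 2.2 applies. A grid of mesh $a/j$ in $\mathsf Z^+$ has $O((r\log r)^D)$ points, which gives the last assertion. ∎
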